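# Linear Convergence Hidden in a Moreau Envelope Based First-order Method for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse recovery models can be solved by applying FISTA to a Moreau envelope whose parameter is $1/k$ at iteration $k$. The error of the iterates $x_k$ is then typically of order $1/k$. The analysis of this method by Yu and Peng uses an auxiliary sequence $z_k=kx_k-(k-1)x_{k-1}$, and we ask whether that sequence converges, and how fast. For every solvable polyhedral problem, we prove that it converges to a solution at the rate $\mathcal O(1/k)$, which is sharp, and that a computable selection of the dual iterates converges faster than any power of $k$. If the smoothed problems have unique minimizers, then $z_k$ converges linearly, without restarts or strict complementarity. For nuclear norm minimization, $z_k$ converges at the rate $\mathcal O(1/k^2)$ and higher-order combinations of the same iterates converge linearly. This holds for almost every measurement operator for which recovery succeeds, and we also bound the effect of noise.

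*Keywords:* Sparse recovery, Moreau envelope, Variable smoothing, Linear convergence.

## 1. Introduction

**1.1. Background.** Basis pursuit, the Dantzig selector, matrix completion and principal component pursuit are instances of

$$\text{minimize}\quad H(x)=h(Bx)+g(x),\tag{1}$$

where $h,g$ are proper, lower semicontinuous convex functions with simple proximity operators, and $B$ is linear with $\|B\|\le1$. Let $h^\beta$ be the Moreau envelope of $h$, and put $H^\beta=h^\beta\circ B+g$. We study the following method.

> **Algorithm 1.** Choose $y_1=x_0$. For $k=1,2,\dots$, compute
> $$u_k=\nabla h^{1/k}(By_k),\qquad x_k=\operatorname{prox}_{g/k}\Big(y_k-\frac1kB^*u_k\Big),\qquad y_{k+1}=x_k+\frac{k-1}{k+1}(x_k-x_{k-1}).$$

For $B=I$ the main step is $x_k=\operatorname{prox}_{g/k}(\operatorname{prox}_{h/k}(y_k))$. This is Algorithm 2 of Yu and Peng [1], with the index of $x$ shifted by one. They proved $H(x_k)-\min H=\mathcal O(\log k/k)$ for Lipschitz continuous $h$. In their noiseless compressed sensing experiments, the error still exceeds $10^{-3}$ after 1000 iterations.

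Their proof introduces, after [1, (62)], a sequence which in our notation is

$$z_0=x_0,\qquad z_k=kx_k-(k-1)x_{k-1},\qquad\text{so that}\quad x_k=\frac1k\sum_{j=1}^kz_j.\tag{2}$$

It serves only to make a sum telescope. Even an estimate $\|x_k-x^*\|=\mathcal O(1/k)$ would give no more than its boundedness. It is natural to ask whether $z_k$ converges, and whether it can be a better output than its average $x_k$.

**1.2. Related first-order methods.** Boţ and Hendrich [2] obtained the rate $\mathcal O(\log k/k)$ for a variable smoothing method. Tran-Dinh [3] studied the schedule of Algorithm 1, including the operator $B$, and proved the rate $\mathcal O(1/k)$; see also [4]. This is the best rate for Algorithm 1 that we know of, and we know of no convergence theorem for its auxiliary sequence.

Linear convergence on sharp problems is known for other algorithms, such as restarted methods [5, 6] and Douglas–Rachford splitting for basis pursuit [7]. Malitsky [8] identified the averaged primal-dual hybrid gradient iterates, for linear constraints, with those of an accelerated penalty method. There the proximal step is taken on the auxiliary sequence, whereas in Algorithm 1 it is taken on $x_k$.

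Formula (2) is a Richardson extrapolation, and the closest work is that of Bach [9]. For a smooth function plus a smoothed polyhedral function, he combines $p+1$ separate runs to reach the rate $\mathcal O(k^{-2(p+1)/(p+2)})$, assuming a positive definite Hessian and strict complementarity. He also notes that extrapolation restores the linear rate of averaged gradient descent, but does not help the accelerated gradient method, whose iterates oscillate. Extrapolation of exact Huber minimizers goes back at least to Madsen and Nielsen [10].

Our analysis leads to a proximal gradient iteration with momentum exactly one. Linear convergence is known for momentum bounded away from one [11, 12], and for momentum tending to one under strong convexity [13]. The function which arises here need not be strongly convex, and linear convergence can fail.

**1.3. Our contributions.** There are two main results.

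First, Theorem 3.1 answers the question for all polyhedral problems. The sequence $z_k$ always converges at the rate $\mathcal O(1/k)$, and Example 3.5 attains this rate. A selection of the dual iterates always converges faster than any power of $k$. When the smoothed minimizers are unique, $z_k$ converges linearly.

Second, Theorem 3.2 treats nuclear norm models with noise level $\varepsilon\ge0$. For integers $p,m\ge1$ define

$$R_{p,m}=\sum_{j=0}^p\lambda_j\,x_{(p+j)m},\qquad\lambda_j=\frac{(-1)^{p-j}(p+j)^p}{j!\,(p-j)!}.\tag{3}$$

For instance, $R_{1,m}=2x_{2m}-x_m$ is the average of $z_{m+1},\dots,z_{2m}$. Under a regularity condition, the distance from $R_{p,m}$ to the signal is at most

$$(C/m)^{p+1}+C\,11^p\varepsilon,$$

with one constant $C$ for all $p,m,\varepsilon$. Proposition 4.1 shows that the condition holds for almost every measurement operator which recovers the signal.

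Neither result requires any change to the iteration. The constants depend on the instance, so these are not worst-case complexity bounds.

**1.4. Organization.** Section 2 collects three tools. Section 3 proves the main results, and Section 4 applies them to sparse recovery. Section 5 concludes. Two technical proofs are given in Appendix A.

## 2. Preliminaries

The variable $x$ lies in a Euclidean space $\mathcal H$ of dimension $n$. For a closed convex set $D$, we write $\delta_D$, $\mathcal P_D$ and $N_D$ for its indicator function, projection and normal cone. Recall that

$$h^\beta(x)=\min_y\Big\{h(y)+\frac1{2\beta}\|y-x\|^2\Big\},$$

that the minimizer is $\operatorname{prox}_{\beta h}(x)$, and that $\nabla h^\beta=(I-\operatorname{prox}_{\beta h})/\beta$ is $1/\beta$-Lipschitz continuous. The letter $C$ denotes constants which may depend on the problem and on $x_0$, and may change from line to line.

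The first tool is a refined descent inequality; compare [14].

**Lemma 2.1.** Let $\psi$ be convex with 1-Lipschitz gradient, let $f=\psi\circ B$, and let $F=f+\phi$ with $\phi$ proper, lower semicontinuous and convex. Put

$$w^+=\operatorname{prox}_\phi(v-\nabla f(v)),\qquad r=v-w^++\nabla f(w^+)-\nabla f(v).$$

Then $r\in\partial F(w^+)$, and for every $w$,

$$F(w^+)+\tfrac12\|w^+-w\|^2\le F(w)+\tfrac12\|v-w\|^2-\tfrac12\|r\|^2-\tfrac12\|\nabla\psi(Bv)-\nabla\psi(Bw)\|^2.$$

Proof: Let $e=v-w^+$. Then $e-\nabla f(v)\in\partial\phi(w^+)$, which gives $r\in\partial F(w^+)$ and

$$\phi(w^+)\le\phi(w)+\langle e-\nabla f(v),w^+-w\rangle.$$

A convex function $f$ with 1-Lipschitz gradient satisfies $f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle+\frac12\|\nabla f(a)-\nabla f(b)\|^2$. Applying this to $f$ and to $\psi$, we get

$$f(w^+)\le f(v)-\langle\nabla f(v),e\rangle+\tfrac12\|e\|^2-\tfrac12\|r\|^2,$$

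$$f(v)\le f(w)+\langle\nabla f(v),v-w\rangle-\tfrac12\|\nabla\psi(Bv)-\nabla\psi(Bw)\|^2.$$

Add the three inequalities and use $2\langle e,w^+-w\rangle+\|e\|^2=\|v-w\|^2-\|w^+-w\|^2$. ♯

**Proposition 2.2** ([15]; [16, Corollary 11.16, Proposition 12.30]). Let $F$ be proper, convex, piecewise linear-quadratic and bounded below. Then $W=\operatorname{Argmin}F$ is nonempty. There is $\kappa>0$ such that $\operatorname{dist}(w,W)\le\kappa\|r\|$ whenever $r\in\partial F(w)$ and $\|r\|$ is sufficiently small.

**Lemma 2.3.** The weights in (3) satisfy $\sum\lambda_j=1$ and $\sum|\lambda_j|\le11^p$. Put $s_j=1/((p+j)m)$ and $\mathcal R\psi=\sum_j\lambda_j\psi(s_j)$. Then $\mathcal R\psi=\psi(0)$ for polynomials of degree at most $p$. If $\psi$ is holomorphic near the disc $|s|\le t$, where $t\ge2/(pm)$, then

$$\|\mathcal R\psi-\psi(0)\|\le\Big(\frac2{tpm}\Big)^{p+1}\max_{|s|=t}\|\psi(s)\|.$$

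Proof: The $\lambda_j$ are the values at $0$ of the Lagrange polynomials for the nodes $s_j$. Moreover, $\sum|\lambda_j|\le(4p)^p/p!\le(4e)^p\le11^p$. Hermite's remainder formula reads

$$\psi(0)-\mathcal R\psi=\frac1{2\pi i}\oint_{|s|=t}\frac{\psi(s)}s\prod_{j=0}^p\frac{s_j}{s_j-s}\,\mathrm ds,$$

and each factor of the product has modulus at most $2/(tpm)$. ♯

## 3. Convergence of the auxiliary sequence

### 3.1. The rescaled iteration

Fix $x^*\in\operatorname{dom}H$. For $s>0$ define

$$h_s(y)=\frac{h(Bx^*+sy)-h(Bx^*)}s,\qquad g_s(w)=\frac{g(x^*+sw)-g(x^*)}s.$$

As $s\downarrow0$, these functions decrease to the directional derivatives $h_0$ and $g_0$, which are proper and lower semicontinuous wherever we use them. For $s\ge0$ put

$$f_s=(h_s)^1\circ B,\qquad F_s=f_s+g_s,\qquad T_s(v)=\operatorname{prox}_{g_s}(v-\nabla f_s(v)).$$

Then $F_s\downarrow F_0$ as $s\downarrow0$. For $s>0$, a change of variables gives

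$$F_s(w)=\frac{H^s(x^*+sw)-H(x^*)}s,\qquad\nabla f_s(v)=B^*\nabla h^s(B(x^*+sv)),$$

and $\operatorname{prox}_{sg}(x^*+sv)=x^*+s\operatorname{prox}_{g_s}(v)$. We introduce

$$w_k=k(x_k-x^*),\qquad v_k=k(y_k-x^*),\qquad d_k=z_k-x^*.$$

**Lemma 3.1.** For $k\ge1$,

$$v_k=w_{k-1}+d_{k-1},\qquad w_k=T_{1/k}(v_k),\qquad d_k=w_k-w_{k-1}.\tag{4}$$

Let $\mathcal E_0=\frac12\|d_0\|^2$ and $\mathcal E_k=F_{1/k}(w_k)+\frac12\|d_k\|^2$. Put

$$\hat u_k=\nabla h^{1/k}(Bx_k),\qquad r_k=z_{k-1}-z_k+B^*(\hat u_k-u_k).$$

Then $r_k\in\partial F_{1/k}(w_k)$ and $\mathcal E_k\le\mathcal E_{k-1}-\frac12\|r_k\|^2$.

Proof: The momentum step is equivalent to $ky_k=(k-1)x_{k-1}+z_{k-1}$. Together with the identities above, this gives (4). Apply Lemma 2.1 to $F_{1/k}$ with $v=v_k$ and $w=w_{k-1}$. Then use $F_{1/k}\le F_{1/(k-1)}$ if $k\ge2$, and $F_1(0)\le0$ if $k=1$. ♯

Thus $v_k=2w_{k-1}-w_{k-2}$ for $k\ge2$. The rescaled method has step size one and momentum one, and the error of $z_k$ is its velocity.

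### 3.2. Polyhedral models

In this subsection $h$ and $g$ are polyhedral, possibly with infinite values, and (1) has a solution. A *dual solution* is a vector $u\in\partial h(Bx^*)$ with $-B^*u\in\partial g(x^*)$, where $x^*$ solves (1). Dual solutions exist, and their set does not depend on $x^*$. Let $u^*$ be the one of least norm. For every solution $x^*$, the subgradient inequalities give

$$F_s\ge F_0\ge-\tfrac12\|u^*\|^2.\tag{5}$$

We first identify the limit, by the argument used in [17, 18] for Nesterov's method.

**Lemma 3.2.** The sequences $x_k$ and $y_k$ converge to the same solution of (1).

Proof: For each solution $\bar x$, Lemma 3.1 and (5) show that

$$k\big(H^{1/k}(x_k)-\min H\big)+\tfrac12\|z_k-\bar x\|^2$$

converges, and that both terms are bounded. Hence $x_k$ is bounded by (2). Since $H^\beta$ is lower semicontinuous and increases to $H$ as $\beta\downarrow0$, every cluster point of $x_k$ is a solution.

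Let $\bar x,\bar x'$ be two cluster points. Subtracting their two sequences shows that $\langle z_k,\bar x-\bar x'\rangle$ converges. By (2), so does $\langle x_k,\bar x-\bar x'\rangle$, and therefore $\bar x=\bar x'$. Finally, $y_k-x_{k-1}=(z_{k-1}-x_{k-1})/k\to0$. ♯

From now on $x^*$ is this limit. Near $Bx^*$ we have $h=h(Bx^*)+h_0(\cdot-Bx^*)$, and similarly for $g$. The points $\operatorname{prox}_{h/k}(By_k)$ and $\operatorname{prox}_{h/k}(Bx_k)$ tend to $Bx^*$. Since $h_0$ and $g_0$ are positively homogeneous, the optimality conditions for the proximity operators give, for all large $k$,

$$u_k=\nabla(h_0)^1(Bv_k),\qquad\hat u_k=\nabla(h_0)^1(Bw_k),\qquad w_k=T_0(v_k).$$

All indices in the following two lemmas, and in the proof of Theorem 3.1, are sufficiently large. Put $W=\operatorname{Argmin}F_0$ and

$$G_k=F_0(w_k)-\min F_0+\tfrac12\|d_k\|^2,\qquad\rho_k^2=\|r_k\|^2+\|u_k-\hat u_{k-1}\|^2.$$

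Note that $\rho_k$ can be computed from the iterates. Lemma 2.1, applied to $F_0$, gives $r_k\in\partial F_0(w_k)$ and

$$G_{k-1}-G_k\ge\tfrac12\rho_k^2.\tag{6}$$

Hence $\rho_k\to0$. Proposition 2.2 and convexity now yield

$$\operatorname{dist}(w_k,W)\le\kappa\rho_k,\qquad F_0(w_k)-\min F_0\le\kappa\rho_k^2.\tag{7}$$

Let $\sigma_k=\rho_{k-1}+\rho_k+\rho_{k+1}$. For an interval of integers $J=[j,l]$, put $\sigma(J)=\max_{k\in J}\sigma_k$. By (6),

$$\sigma(J)^2\le6(G_{j-2}-G_{l+1}).\tag{8}$$

The next lemma says that $w_k$ moves like a billiard ball in $W$. Its velocity changes only along the normals of the walls that it touches, and it touches a wall with little loss of energy only if it is nearly tangent to it.

**Lemma 3.3.** We have

$$\|u_k-u^*\|+\|d_k-d_{k-1}\|\le C(\rho_{k-1}+\rho_k).\tag{9}$$

Moreover, there are a finite representation $W=\{w:\langle a_i,w\rangle\le\alpha_i,\ 1\le i\le\nu\}$ and index sets $I_k$ such that

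$$d_{k-1}-d_k\in\operatorname{cone}\{a_i:i\in I_k\},\qquad|\langle a_i,d_{k-1}\rangle|+|\langle a_i,d_k\rangle|\le C\sigma_k\quad(i\in I_k).\tag{10}$$

Proof: The functions $h_0,g_0$ are the support functions of the polyhedra $D_h=\partial h(Bx^*)$ and $D_g=\partial g(x^*)$. Thus $w\in W$ if and only if some $u$ satisfies

$$Bw-u\in N_{D_h}(u),\qquad w\in N_{D_g}(-B^*u).$$

In that case $u=\nabla(h_0)^1(Bw)$, and $u$ is a dual solution. Testing both inclusions with another dual solution $u'$ and adding gives $\langle u,u'-u\rangle\ge0$. Hence $u=u^*$. With $K_h=N_{D_h}(u^*)$ and $K_g=N_{D_g}(-B^*u^*)$, we obtain

$$W=\{w:Bw-u^*\in K_h,\ w\in K_g\}.$$

We take the inequalities $\langle a_i,w\rangle\le\alpha_i$ to be those obtained from fixed descriptions of the polyhedral cones $K_h$ and $K_g$.

Since $\nabla(h_0)^1(Bw)=u^*$ on $W$, (7) gives $\|\hat u_k-u^*\|\le\kappa\rho_k$. Hence $\|u_k-u^*\|\le\rho_k+\kappa\rho_{k-1}$. The vector $\xi_k=r_k-B^*\hat u_k\in\partial g_0(w_k)$ satisfies $\|\xi_k+B^*u^*\|\le(1+\kappa)\rho_k$. Now (9) follows from

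$$d_{k-1}-d_k=B^*(u_k-u^*)+(\xi_k+B^*u^*).\tag{11}$$

Let $\pi_k=Bv_k-u_k\in N_{D_h}(u_k)$. Since $D_h$ is polyhedral and $u_k\to u^*$, we have $N_{D_h}(u_k)\subset K_h$. For $\pi\in K_h$,

$$\langle u_k-u^*,\pi\rangle\le0\le\langle u_k-u^*,\pi_k\rangle,$$

so $u_k-u^*\in N_{K_h}(\pi_k)$. In the same way, $\xi_k+B^*u^*\in N_{K_g}(w_k)$. Let $I_k$ index the inequalities of $K_h$ which are active at $\pi_k$ and those of $K_g$ which are active at $w_k$. Then (11) gives the first part of (10).

Since $Bw_k-u^*-\pi_k=u_k-u^*+B(d_k-d_{k-1})$, we have $|\langle a_i,w_k\rangle-\alpha_i|\le C\sigma_k$ for $i\in I_k$. By (7), $\langle a_i,w_{k\pm1}\rangle\le\alpha_i+C\sigma_k$. Therefore

$$\langle a_i,d_k\rangle\ge-C\sigma_k,\qquad\langle a_i,d_{k+1}\rangle\le C\sigma_k.$$

By (9), the vectors $d_{k-1},d_k,d_{k+1}$ differ by at most $C\sigma_k$. This proves the second part. ♯

The key step is that many small deflections cannot add up to a large one.

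**Lemma 3.4.** For every interval $J=[j,l]$ we have $\|d_l-d_j\|\le C\sigma(J)$, with $C$ independent of the length of $J$.

Proof: Write $\sigma=\sigma(J)$. By (9) we may assume $\sigma>0$. Choose $c\ge1$ which bounds $\sqrt{2\kappa}$, all $\|a_i\|$ and the constant in (10). Enlarge it so that, for each of the finitely many nonempty index sets $I$,

$$\|\mathcal P_Vd\|\le c\max_{i\in I}|\langle a_i,d\rangle|\quad\text{for all }d,\qquad V=\operatorname{span}\{a_i:i\in I\}.\tag{12}$$

Let $\Lambda=4c^2$. One of the $\nu+1$ disjoint intervals $(t,\Lambda t]$, with $t=\sigma,\Lambda\sigma,\dots,\Lambda^\nu\sigma$, contains none of the $\nu$ numbers $|\langle a_i,d_j\rangle|$. Fix this $t$. Put $I=\{i:|\langle a_i,d_j\rangle|\le t\}$, and let $V$ be the corresponding span. Then $\|\mathcal P_Vd_j\|\le ct$. We claim that, for $k\in J$,

$$d_k-d_j\in V,\qquad\|d_k-d_j\|\le3ct.$$

This is clear for $k=j$. Suppose that it holds for $k-1$. For $i\in I_k$, (10) gives

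$$|\langle a_i,d_j\rangle|\le c\sigma+3c^2t\le\Lambda t,$$

so $i\in I$ by the choice of $t$. Hence $d_k-d_j\in V$. Using $G_k\le G_j$ and (7), we obtain

$$\|\mathcal P_Vd_k\|^2-\|\mathcal P_Vd_j\|^2=\|d_k\|^2-\|d_j\|^2\le2\kappa\rho_j^2\le c^2t^2.$$

Thus $\|d_k-d_j\|\le\|\mathcal P_Vd_k\|+\|\mathcal P_Vd_j\|\le(\sqrt2+1)ct\le3ct$. The claim follows, and $t\le\Lambda^\nu\sigma$ completes the proof. ♯

**Theorem 3.1.** Let $h,g$ be polyhedral, and suppose that (1) has a solution. For every starting point there is a solution $x^*$ such that the following hold.

(a) $\|x_k-x^*\|+\|z_k-x^*\|+\|u_k-u^*\|=\mathcal O(1/k)$.

(b) Suppose that $H^\beta$ has a unique minimizer for arbitrarily small $\beta>0$. Then there are $q\in(0,1)$ and $w^*\in\mathcal H$ such that

$$\|z_k-x^*\|+\|u_k-u^*\|=\mathcal O(q^k),\qquad x_k=x^*+\frac{w^*}k+\mathcal O(q^k).$$

(c) Let $j(k)$ minimize $\rho_{j-1}+\rho_j$ over $k/2\le j\le k$. Without any uniqueness assumption, there is $c>0$ such that

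$$\|u_{j(k)}-u^*\|=\mathcal O\big(\exp(-ck^{1/(n+1)})\big).$$

Proof: (a) Since $\sigma_k\to0$, Lemma 3.4 shows that $z_k$ is a Cauchy sequence. Its averages tend to $x^*$, so $d_k\to0$.

Next we show that $w_k$ is bounded. Let $\mathcal K=\operatorname{cone}\{a_1,\dots,a_\nu\}$, with polar cone $\mathcal K^\circ$. By (10), $d_k=\sum_{j>k}(d_{j-1}-d_j)\in\mathcal K$. Hence $w_k-w_{k_0}\in\mathcal K$ for a fixed large $k_0$ and all $k\ge k_0$, which implies

$$\|w_k-w_{k_0}\|=\operatorname{dist}(w_k-w_{k_0},\mathcal K^\circ).$$

The polyhedron $W$ is the sum of a polytope and $\mathcal K^\circ$, so the right side is bounded by (7). Thus $\|x_k-x^*\|=\mathcal O(1/k)$.

Let $J=[j,l]$ have $N$ elements. The average of $d_k$ over $J$ is $(w_l-w_{j-1})/N$. Lemma 3.4 therefore gives $\|d_l\|\le C/N+C\sigma(J)$. By (7) and (8),

$$G_{l+1}\le G_l\le CN^{-2}+C(G_{j-2}-G_{l+1}).$$

With $k=l+1$ and $\theta=C/(1+C)$, this yields

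$$G_k\le\theta G_{k-N-2}+N^{-2}.$$

Choose $\eta\in(0,\frac12)$ with $\theta'=\theta(1-2\eta)^{-2}<1$. Take $N=\lceil\eta k\rceil$ and $k'=k-N-2$. For large $k$ we get $k^2G_k\le\theta'k'^2G_{k'}+\eta^{-2}$, so $k^2G_k$ is bounded. This gives the bound for $z_k$, and the bound for $u_k$ follows from (6) and (9).

(b) If $w\in W$, then $F_\beta(w)=F_0(w)$ for all small $\beta$, by polyhedrality. Since $F_\beta\ge F_0$, the point $x^*+\beta w$ then minimizes $H^\beta$. Hence $W$ is a single point $w^*$. By (7), $\|d_k\|\le\kappa(\rho_{k-1}+\rho_k)$, and so

$$G_k\le C(\rho_{k-1}^2+\rho_k^2)\le2C(G_{k-2}-G_k).$$

Thus $G_k$ tends to zero linearly. The assertions follow from (6), (7) and (9).

(c) For an interval $J$, put $V(J)=\operatorname{span}\{a_i:i\in I_j,\ j\in J\}$. Let $M=\lfloor(k/4)^{1/(n+1)}\rfloor$. Take an interval of $2M^{n+1}$ indices in $[k/2,k]$, and split it into $M$ equal blocks. If some block has a smaller span than the interval, replace the interval by that block and repeat. The dimension can drop at most $n$ times. We therefore reach an interval $J$ whose $M$ blocks have at least two elements each and all have the span $V=V(J)$.

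By (10), $\mathcal P_{V^\perp}d_i$ is constant for $i\in J$. Hence

$$G_i^V=F_0(w_i)-\min F_0+\tfrac12\|\mathcal P_Vd_i\|^2$$

has the same decrements on $J$ as $G_i$, and $0\le G_i^V\le G_i\le C$.

Let $J'=[j,l]$ be a block other than the first or the last. Lemma 3.4, (10) and (12) give $\|\mathcal P_Vd_l\|\le C\sigma(J')$. By (7) and (8),

$$G^V_{l+1}\le G^V_l\le C(G^V_{j-2}-G^V_{l+1}).$$

Thus $G^V$ decreases by a fixed factor $\theta<1$ across any three consecutive blocks. At the last index $i$ of $J$,

$$\rho_{i-1}^2+\rho_i^2\le2G^V_{i-2}\le C\theta^{\lfloor(M-1)/3\rfloor}.$$

The choice of $j(k)$ and (9) complete the proof. ♯

The Fenchel dual of (1) is again a polyhedral problem of the form (1). Applied to it, part (c) produces the least-norm solution of (1) with an error smaller than any power of $1/k$.

The next example shows that the rate for $z_k$ in (a) is sharp, and that uniqueness of the solution of (1) does not suffice in (b).

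**Example 3.5.** On $\mathbb R^2$ let $B=I$, let $g$ be the indicator function of the diagonal, and let

$$h(a,b)=\max\{a,2a\}+\max\{-b,-2b\}.$$

Identify $(t,t)$ with $t$. Then $H(t)=|t|$ and $x^*=0$. By homogeneity $T_s=T_0$ for all $s$. This map is odd, with $T_0(v)=v$ on $[0,1]$ and $T_0(v)=(v+1)/2$ on $[1,2]$.

If $(w_k,d_k)=(1,\delta)$ with $0<\delta\le1$, then by (4) the next four pairs are

$$\big(1+\tfrac\delta2,\tfrac\delta2\big),\qquad\big(1+\tfrac\delta2,0\big),\qquad\big(1+\tfrac\delta4,-\tfrac\delta4\big),\qquad\big(1,-\tfrac\delta4\big).$$

If $8/\delta$ is an integer, another $8/\delta$ steps at constant velocity lead to $(-1,-\delta/4)$. Start from $x_0=1$, so that $(w_1,d_1)=(1,1)$. At the times $k_j=1+4j+\frac83(4^j-1)$ we obtain

$$k_jx_{k_j}=(-1)^j,\qquad z_{k_j}=(-1/4)^j.$$

Hence $k_j|z_{k_j}|\to8/3$.

### 3.3. Nuclear norm models and noisy data

Now let $\mathcal H$ be a product of matrix spaces, with elements $x=(x^{(i)})_i$. Let $\mathcal A$ be a linear measurement operator, and consider

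$$\text{minimize}\quad h(x)=\sum_i\tau_i\|x^{(i)}\|_*\qquad\text{subject to}\quad\|\mathcal Ax-b\|\le\varepsilon,\tag{13}$$

where $\tau_i>0$. We take $B=I$, and $g$ is the indicator function of the constraint. Blocks of size $1\times1$ give the $\ell_1$ norm. In this subsection $x^*$ is a fixed signal with $\|\mathcal Ax^*-b\|\le\varepsilon$, and constants do not depend on $b$ or $\varepsilon$.

Let $U_i\Sigma_iV_i^T$ be compact singular value decompositions of the blocks of $x^*$. Put

$$L=\ker\mathcal A,\qquad E=(\tau_iU_iV_i^T)_i,\qquad(\mathcal Qw)^{(i)}=(I-U_iU_i^T)\,w^{(i)}(I-V_iV_i^T).$$

The directional derivative of $h$ is $h_0(w)=\langle E,w\rangle+h(\mathcal Qw)$, and hence

$$f_0(w)=\langle E,w\rangle-\tfrac12\|E\|^2+h^1(\mathcal Qw).\tag{14}$$

The symbols $F_s,T_s$ will refer to $\varepsilon=0$. Thus $F_s=f_s+\delta_L$ and $T_s(v)=\mathcal P_L(v-\nabla f_s(v))$.

**Definition 3.6.** The signal $x^*$ is *regular* for $\mathcal A$ if $f_0$ has a unique minimizer $w^*$ on $L$ and, for each $i$, no singular value of $(\mathcal Qw^*)^{(i)}$ equals $\tau_i$.

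We assume regularity for the rest of this subsection. A finite convex function with a unique minimizer is coercive, so there is $\alpha>0$ with

$$h_0(w)\ge f_0(w)\ge\alpha\|w\|-C\qquad(w\in L).\tag{15}$$

By homogeneity of $h_0$,

$$h(x^*+w)-h(x^*)\ge\alpha\|w\|\qquad(w\in L).\tag{16}$$

In particular, $x^*$ is the unique solution for $\varepsilon=0$. The next lemma is proved in Appendix A.

**Lemma 3.7.** The map $(s,v)\mapsto\nabla f_s(v)$, defined for $s\ge0$, extends analytically to a neighborhood of $(0,w^*)$. The Hessian $\nabla^2f_0(w^*)$ is positive definite on $L$.

For $\varepsilon=0$, put $\omega_k=(w_k-w^*,w_{k-1}-w^*)$. By (4), $\omega_k=\Psi(1/k,\omega_{k-1})$ for $k\ge2$, where

$$\Psi\big(s,(\omega',\omega'')\big)=\big(T_s(w^*+2\omega'-\omega'')-w^*,\ \omega'\big).$$

**Lemma 3.8.** We have $\omega_k\to0$. Moreover, there are a norm $|\cdot|$ on the complexification of $\mathcal H^2$, a closed ball $\mathcal B$ about $0$, and numbers $\bar s>0$ and $q\in(0,1)$ with the following properties. The map $\Psi$ extends holomorphically to a neighborhood of $\{|s|\le\bar s\}\times\mathcal B$. For $|s|\le\bar s$, the map $\Psi(s,\cdot)$ is a $q$-contraction of $\mathcal B$ into itself.

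Proof: Lemma 3.1 gives $\min F_0\le F_0(w_k)\le\mathcal E_k\le\mathcal E_0$. Hence $r_k\to0$, and $w_k$ is bounded by (15). Therefore

$$F_0(w_k)\le F_{1/k}(w_k)\le F_{1/k}(w^*)+\|r_k\|\|w_k-w^*\|\longrightarrow F_0(w^*),$$

and uniqueness gives $w_k\to w^*$.

By Lemma 3.7, $\Psi$ is analytic near $(0,0)$, with $\Psi(0,0)=0$ and

$$D_\omega\Psi(0,0)=\begin{pmatrix}2\Theta&-\Theta\\I&0\end{pmatrix},\qquad\Theta=\mathcal P_L\big(I-\nabla^2f_0(w^*)\big).$$

The Hessian has norm at most one and is positive definite on $L$, so the eigenvalues $\mu$ of $\Theta$ lie in $[0,1)$. The eigenvalues of the block matrix solve

$$\lambda^2-2\mu\lambda+\mu=0,\tag{17}$$

and have modulus $\sqrt\mu<1$. Choose $q<1$ and a norm in which the block matrix has norm less than $q$. Then choose $\mathcal B$, and finally $\bar s$, sufficiently small. ♯

Fix $k_0\ge\max\{2,1/\bar s\}$ such that $\omega_k\in\frac12\mathcal B$ for all $k\ge k_0$. We now show that noise does not accumulate along the iteration.

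**Lemma 3.9.** Let $\tilde x_k$ be the iterates for (13), and let $x_k$ be the iterates for the noiseless problem with data $\mathcal Ax^*$, from the same starting point. Then $\|\tilde x_k-x_k\|\le C\varepsilon$ for all $k$.

Proof: The feasible set is $x^*+L+\Gamma$, where $\Gamma\subset L^\perp$ is closed and convex. Every $\gamma\in\Gamma$ has $\|\mathcal A\gamma\|\le2\varepsilon$, and hence $\|\gamma\|\le C\varepsilon$. Thus the rescaled noisy iterates satisfy

$$\tilde w_k=T_{1/k}(\tilde v_k)+\eta_k,\qquad\eta_k\in L^\perp,\quad\|\eta_k\|\le Ck\varepsilon.$$

Let $\Delta_k=|\tilde\omega_k-\omega_k|$. Since $T_s$ is nonexpansive, $\Delta_k\le C\varepsilon$ for $k\le k_0$. For $k>k_0$ we have $\Delta_k\le q\Delta_{k-1}+Ck\varepsilon$, provided that $\tilde\omega_{k-1}\in\mathcal B$. By induction, there is a constant $C_1$ such that $\Delta_k\le C_1k\varepsilon$ as long as $C_1k\varepsilon$ is at most half the radius of $\mathcal B$. Dividing by $k$ proves the lemma in this range.

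For the remaining $k$ we have $1/k\le C\varepsilon$. Lemma 3.1 applies to the noisy problem, because it only requires $x^*$ to be feasible. It gives $f_0(\tilde w_k)\le\mathcal E_0$. Since $f_0$ is Lipschitz continuous, $f_0(\mathcal P_L\tilde w_k)\le C(1+k\varepsilon)$, and (15) yields $\|\tilde w_k\|\le C(1+k\varepsilon)$. Consequently $\|\tilde x_k-x_k\|\le C(1/k+\varepsilon)\le C\varepsilon$. ♯

**Theorem 3.2.** Let $x^*$ be regular for $\mathcal A$, and apply Algorithm 1 to (13) from any fixed starting point.

(a) If $\varepsilon=0$, then $k(x_k-x^*)\to w^*$ and $\|z_k-x^*\|=\mathcal O(1/k^2)$. Here $w^*\ne0$ unless $\mathcal P_LE=0$.

(b) There is a constant $C$ such that, for all $p,m\ge1$ and all data with $\|\mathcal Ax^*-b\|\le\varepsilon$,

$$\|R_{p,m}-x^*\|\le(C/m)^{p+1}+C\,11^p\varepsilon.\tag{18}$$

(c) Let $\varepsilon=0$, and let $\bar x_k$ minimize $h$ among the points $R_{p,m}$ with $2pm\le k$. Then $\|\bar x_k-x^*\|=\mathcal O(e^{-ck})$ for some $c>0$.

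Proof: (a) Lemma 3.8 gives the limit, and also

$$|\omega_{k+1}-\omega_k|\le q|\omega_k-\omega_{k-1}|+C/k^2\qquad(k>k_0).$$

Hence $d_k=\mathcal O(1/k^2)$. The last assertion follows from $\nabla f_0(0)=E$.

(b) By Lemmas 2.3 and 3.9, it suffices to treat $\varepsilon=0$. We may assume $pm\ge2k_0$, since the finitely many other pairs can be absorbed into $C$.

The idea is to regard the last $l$ iterations as a holomorphic function of $s=1/k$. Define $\Phi_0=0$ and

$$\Phi_l(s)=\Psi(s,\cdot)\circ\Psi\Big(\frac s{1-s},\cdot\Big)\circ\cdots\circ\Psi\Big(\frac s{1-(l-1)s},\cdot\Big)(0).$$

Put $a=1+1/\bar s$. If $|s|\le1/(al)$ and $0\le j<l$, then $|s/(1-js)|\le1/(al-l)\le\bar s$. By Lemma 3.8, $\Phi_l$ is holomorphic near this disc, and

$$|\Phi_l(s)-\Phi_{l-1}(s)|\le Cq^l\qquad\text{for }|s|\le1/(al).\tag{19}$$

Let $N=\lfloor pm/(2a)\rfloor$. For $k\ge pm$ we have $k-N\ge k_0$. The points $\omega_k$ and $\Phi_N(1/k)$ are the images of $\omega_{k-N}$ and $0$ under the same $N$ contractions. Writing $\phi_l$ for the first component of $\Phi_l$, we obtain

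$$x_k=x^*+\frac{w^*}k+\sum_{l=1}^N\psi_l(1/k)+\mathcal O(q^N),\qquad\psi_l(s)=s\big(\phi_l(s)-\phi_{l-1}(s)\big),$$

uniformly for $k\ge pm$.

The weights (3) preserve $x^*$ and annihilate $w^*/k$. We have $\psi_l(0)=0$, and $1/(al)\ge2/(pm)$ for $l\le N$. Lemma 2.3 and (19) therefore give

$$\|R_{p,m}-x^*\|\le C\sum_{l\ge1}q^l\Big(\frac{2al}{pm}\Big)^{p+1}+C\,11^pq^N.$$

Write $q=e^{-2\gamma}$. Since $l^{p+1}e^{-\gamma l}\le\big(\frac{p+1}{e\gamma}\big)^{p+1}\le(p/\gamma)^{p+1}$, the first term is at most $C\big(2a/(\gamma m)\big)^{p+1}$. The second term is at most $C\big(11q^{m/(4a)}\big)^{p+1}$, and $q^{m/(4a)}\le C/m$. This proves (18).

(c) Fix $m\ge2C$ and take $p=\lfloor k/(2m)\rfloor$ in (18). This candidate has error at most $2^{-k/(2m)}$. All candidates lie in $x^*+L$. The claim now follows from (16) and the Lipschitz continuity of $h$. ♯

Part (c) needs no knowledge of any constant. With noisy data, fix $\eta\in(0,1)$, and take $p=\lceil\eta\log_{11}(1/\varepsilon)\rceil$ and a fixed $m\ge11^{1/\eta}C$. Then (18) gives the error $\mathcal O(\varepsilon^{1-\eta})$ after $\mathcal O(\log(1/\varepsilon))$ iterations.

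## 4. Applications to sparse recovery

Regularity requires no additional measurements in the Gaussian model, or in any other model with a density. The following statement is proved in Appendix A.

**Proposition 4.1.** Fix $x^*\ne0$ and the number of measurements. For Lebesgue almost every $\mathcal A$, if $x^*$ solves (13) with $b=\mathcal Ax^*$ and $\varepsilon=0$, then $x^*$ is regular for $\mathcal A$.

### 4.1. Compressed Sensing

Consider basis pursuit with a matrix $A$ of full row rank. The minimizers of $H^\beta$ are the projections onto $\{x:Ax=b\}$ of the minimizers of

$$\|y\|_1+\frac1{2\beta}\big\|(AA^*)^{-1/2}(Ay-b)\big\|^2.$$

This lasso problem has a unique solution if the columns of $A$ are in general position in the sense of [19], as they are for almost every $A$. For such a matrix, Theorem 3.1(b) shows that **$z_k$ converges linearly for every $b$ and every starting point**.

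For a regular signal the rate is explicit. Let $S=\operatorname{supp}x^*\cup\{i:|w_i^*|>1\}$, and let $\mathcal P_S$ be the coordinate projection. For small $s$, the map $T_s=T_0$ is affine near $w^*$, with linear part $\Theta=\mathcal P_L\mathcal P_S$. The restriction of $\Theta$ to $L$ is symmetric, and (17) has distinct roots for $0<\mu<1$. Hence

$$\|z_k-x^*\|=\mathcal O(\cos^k\vartheta),\qquad\cos\vartheta=\|\mathcal P_S\mathcal P_L\|<1.$$

When $S=\operatorname{supp}x^*$, this is the Douglas–Rachford rate found in [7]. The same bound holds for $w_k-w^*$. For noisy data, Lemma 3.9 then gives

$$\|2x_{2m}-x_m-x^*\|\le C(q^m+\varepsilon)$$

for some $q<1$. Thus the noise level is reached after $\mathcal O(\log(1/\varepsilon))$ iterations.

We report no new experiments, but the expansion in Theorem 3.1(b) can be compared with [1, Table 1]. It predicts an error close to $0.001\,w^*$ after 1000 iterations. NESTA, run there with $\beta=0.002$, approximates the minimizer of $H^\beta$, which is $x^*+\beta w^*$ for small $\beta$. The six reported errors of NESTA are indeed between 1.95 and 2.05 times those of Algorithm 1.

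Theorem 3.1 also covers the Dantzig selector. Take $g=\|\cdot\|_1$, let $B$ be a multiple of the constraint matrix, and let $h$ be the indicator function of the corresponding box. Then $H^\beta$ is the smoothed model (41) of [1], up to a rescaling of $\beta$.

### 4.2. Matrix Completion and Principal Component Pursuit

Matrix completion is (13) with one block. Robust and stable principal component pursuit are (13) with one matrix block and with scalar blocks for the sparse part. These operators are structured, so Proposition 4.1 does not apply, but there is a familiar sufficient condition for regularity.

Suppose that $\mathcal A$ is injective on $\ker\mathcal Q$. Let $u$ be the least-norm vector in $L^\perp$ with $u-\mathcal Qu=E$, and suppose that each block $(\mathcal Qu)^{(i)}$ has operator norm less than $\tau_i$. Then $x^*$ is regular.

To see this, let $w^*$ be the unique minimizer of $\langle E,w\rangle+\frac12\|\mathcal Qw\|^2$ on $L$. The vector $E+\mathcal Qw^*$ lies in $L^\perp$ and is orthogonal to $L^\perp\cap\operatorname{ran}\mathcal Q$, so it equals $u$. By (14), $f_0$ differs from this quadratic by a constant near $w^*$. Both requirements of Definition 3.6 follow.

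These are the two conditions which Candès and Recht [20] verify, with high probability, to prove exact matrix completion. Theorem 3.2 applies whenever they hold.

## 5. Conclusions

After rescaling, Algorithm 1 is a proximal gradient iteration with momentum one, and its auxiliary sequence records the velocity. On polyhedral problems this sequence always converges. It does so linearly when the smoothed minimizers are unique, and at the sharp rate $\mathcal O(1/k)$ in general. On regular nuclear norm problems, a single run determines the solution with exponentially small error, although the iterates themselves typically have error of exact order $1/k$. Our noisy estimates concern the distance to the signal. They do not give a rate of convergence to the exact minimizer for a fixed $\varepsilon>0$.

## Appendix A

**1. Proof of Lemma 3.7.** We work block by block and omit the block index. For a matrix $X$ put

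$$\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$, applied to symmetric matrices through their eigenvalues. The singular value thresholding formula gives, for $s>0$,

$$\widehat{\nabla f_s(v)}=\chi(M/s),\qquad M=\widehat{x^*}+s\widehat v.$$

For $(s,v)$ near $(0,w^*)$, let $\Pi_+,\Pi_-,\Pi_0$ be the spectral projections of $M$ for the eigenvalues near the positive, negative and zero eigenvalues of $\widehat{x^*}$, respectively. They are contour integrals of the resolvent, and hence are analytic in $(s,v)$.

The matrix $\Pi_0M\Pi_0$ vanishes at $s=0$, so $Z(s,v)=s^{-1}\Pi_0M\Pi_0$ extends analytically to $s=0$. Since $\Pi_0M=M\Pi_0=0$ at $s=0$, differentiation gives $Z(0,v)=\Pi_0\widehat v\,\Pi_0=\widehat{\mathcal Qv}$. For small $s>0$,

$$\chi(M/s)=\tau(\Pi_+-\Pi_-)+\chi(Z(s,v)).$$

By regularity, $\pm\tau$ are not eigenvalues of $Z_0=Z(0,w^*)$. Thus $\chi$ is analytic near the spectrum of $Z_0$, and the right side is analytic near $(0,w^*)$. At $s=0$ it equals $\widehat E+\chi(\widehat{\mathcal Qv})=\widehat{\nabla f_0(v)}$. This proves the first assertion.

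Let $\eta\in L$, and write $Y=\widehat{\mathcal Q\eta}$ in an orthonormal eigenbasis of $Z_0$, with eigenvalues $\zeta_a$. By the Daleckii–Krein formula [21, Chapter V], the contribution of the block to $\langle\eta,\nabla^2f_0(w^*)\eta\rangle$ is

$$\frac12\sum_{a,b}\chi[\zeta_a,\zeta_b]\,Y_{ab}^2,$$

where $\chi[\cdot,\cdot]$ is the divided difference. These coefficients are nonnegative. They vanish only when both eigenvalues exceed $\tau$, or both are less than $-\tau$.

Suppose that the quadratic form vanishes at $\eta$. Then, in each block, $Y$ is a sum of two operators acting within those two spectral subspaces. Hence $\chi(Z_0+tY)=\chi(Z_0)$ for small $t$, and so $\nabla f_0(w^*+t\eta)=\nabla f_0(w^*)\in L^\perp$. Therefore $w^*+t\eta$ also minimizes $f_0$ on $L$, which forces $\eta=0$. ♯

**2. Proof of Proposition 4.1.** We use a generic linear perturbation of the objective, a classical device (see, for example, [22]), and then convert it into a perturbation of $\mathcal A$. If $L=\{0\}$, then $x^*$ is regular, so we may assume that there are fewer than $n$ measurements.

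Call a subspace $L$ *good* if either $f_0$ is unbounded below on $L$, or the requirements of Definition 3.6 hold on $L$. If $x^*$ solves the noiseless problem, then $h_0\ge0$ on $\ker\mathcal A$. Since $h_0$ is Lipschitz continuous, $f_0\ge h_0-C$, so $f_0$ is bounded below there. It is thus enough to show that $\ker\mathcal A$ is good for almost every $\mathcal A$.

Fix $L\ne\{0\}$. Let $\Sigma$ be the set of $w\in L$ for which some $(\mathcal Qw)^{(i)}$ has the singular value $\tau_i$. It is the zero set of the polynomial

$$w\mapsto\prod_i\det\Big(\tau_i^2I-\big((\mathcal Qw)^{(i)}\big)^T(\mathcal Qw)^{(i)}\Big),$$

which does not vanish at $0$. Hence $\Sigma$ is a null set in $L$, and so is its image under the Lipschitz map $\mathcal P_L\nabla f_0$.

The conjugate of $f_0|_L$ is differentiable almost everywhere in the interior of its domain, and the boundary of that convex domain is a null set. Consequently, for almost every $c\in L$, the function $f_0-\langle c,\cdot\rangle$ is either unbounded below on $L$, or has a unique minimizer on $L$ which lies outside $\Sigma$.

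Since $x^*\ne0$, we have $E\ne0$. For $c\in E^\perp$ define the invertible linear map

$$S_cw=w-\frac{\langle c,w\rangle}{\|E\|^2}E.$$

As $\mathcal QE=0$, we have $\mathcal QS_c=\mathcal Q$, and (14) gives $f_0(S_cw)=f_0(w)-\langle c,w\rangle$.

For almost every $\mathcal A$, the kernel $L$ does not contain $E$, and then $\mathcal P_L$ maps $E^\perp$ onto $L$. For each such $\mathcal A$, the subspace $S_cL=\ker(\mathcal AS_c^{-1})$ is therefore good for almost every $c\in E^\perp$. The exceptional set of pairs $(\mathcal A,c)$ is semialgebraic, and hence measurable. By Fubini's theorem, there is one $c$ for which $\ker(\mathcal AS_c^{-1})$ is good for almost every $\mathcal A$. The map $\mathcal A\mapsto\mathcal AS_c^{-1}$ is a linear bijection, so it preserves null sets. This completes the proof. ♯
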